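# Effective Dimension from Small Batches: the Trade-off between Size and Number of Kernel Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how many independent $m\times m$ kernel matrices are needed to compare the *effective dimension* with a given level, when kernel values across batches are not observed. We consider bounded kernels, with or without a polynomial bound on the eigenvalues, and levels between one and a small constant fraction of the largest possible value. We prove worst-case lower and upper bounds that agree up to constants in the exponent, outside a constant-factor window of batch sizes below which the task is impossible. Many small batches can replace a large one, but at a stretched exponential price. For normalized kernels we deduce the cost of locating the regularization parameter that the effective dimension prescribes for regularized least squares.

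## 1 Introduction

Caponnetto, Rosasco, De Vito and Verri [4] proposed to tune regularized least squares (RLS) with unlabelled data. Their target is the root $\lambda_0$ of $\mathcal N(\lambda)=\ell\lambda^c$, where $\mathcal N$ is the effective dimension, $\ell$ is the number of labelled examples and $c\in(1,2]$ measures the regularity of the regression function. Their procedure requests fresh batches of inputs, estimates $\mathcal N(\lambda)$ from the kernel matrix of each batch, and compares the estimate with $\ell\lambda^c$.

When unlabelled points are plentiful, the expensive resource is the order $m$ of these matrices. In [4] it grows like $\lambda^{-2}$. Later analyses of the empirical effective dimension reduce it to about $\lambda^{-1}$ [14], [12], [2]. We ask how much further $m$ can be reduced by requesting more batches. The question also arises in divide-and-conquer regression [18], where each machine forms a small kernel matrix but must regularize for the full sample.

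Suppose that the kernel is bounded by one and the eigenvalues satisfy $t_i\le i^{-b}$, which is no restriction for $b=1$. We want to distinguish $\mathcal N(\lambda)\le N$ from $\mathcal N(\lambda)\ge\alpha N$, for a fixed $\alpha>1$. Set

$$d=\min\{N,\lambda^{-1/(b+2)}\},\qquad a=m\lambda d^2,\qquad L=d\,\phi(a),\qquad \phi(a)=\begin{cases}\sqrt{\log(ea)/a},&a\ge1,\\ \log(e/a),&a<1.\end{cases}\tag{1}$$

We show that, for $1\le N\le\lambda^{-1/b}/C$ and $m\ge Cd$, the least sufficient number $B$ of matrices satisfies

$$\frac{e^{L/C}}{CN}\le B\le C\Big(1+\frac{e^{CL}}{N}\Big),$$

where $C$ depends only on $b$ and $\alpha$. For normalized kernels it follows that, with polynomially many batches, locating $\lambda_0$ up to a constant factor takes matrices of order $\ell^{1/c}(\log\ell)^{-2-1/c}$ in the worst case.

The closest earlier bounds concern a single sample. Moment matching and Chebyshev approximation were developed for the support size of a discrete distribution in [13], [15], [16], and we use both ideas. Kong and Valiant [10] estimate covariance spectra from few samples in a model with independent coordinates, using the upper triangular part of the Gram matrix, as we do. Extrapolation of spectra from submatrices is studied in [11], [1], and spectra with equal power sums give lower bounds for quantum measurements on few copies in [17]. Dereziński and Mahoney [6] remove the bias of distributed matrix inversion by averaging determinants, with finite-sample guarantees for batches larger than the squared dimension. Our upper bound builds on that idea and on the determinant preserving random matrices of [5]. None of these works gives the trade-off between $m$ and $B$.

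Section 2 fixes the setting. Section 3 proves the lower bound by constructing a chain of spectra whose consecutive members are almost indistinguishable. Section 4 proves the upper bound by means of a determinant identity, which lets many small batches imitate a larger one. Section 5 applies both results to the choice of the regularization parameter. We count matrices only, and make no claim about running time.

## 2 Learning from Batches of Unlabelled Data

### 2.1 Kernels and Effective Dimension

Let $K$ be a real measurable positive definite kernel with separable reproducing kernel Hilbert space $\mathcal H$, and let $\rho_X$ be a probability measure on the input space. After rescaling $K$ and $\lambda$, we assume $K(x,x)\le1$. Write $K_x=K(\cdot,x)$. The covariance operator $T=\mathbb E[K_x\otimes K_x]$ has eigenvalues $t_1\ge t_2\ge\dots\ge0$ with sum at most one, and

$$\mathcal N(\lambda)=\sum_i\frac{t_i}{t_i+\lambda}.$$

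For $b\ge1$, let $\mathcal P_b$ be the class of pairs $(K,\rho_X)$ with $t_i\le i^{-b}$ for all $i$. The class $\mathcal P_1$ contains every pair.

Put $\beta=2$ if $b=1$, and $\beta=\max\{2,b/(b-1)\}$ otherwise. On $\mathcal P_b$ we have, for all $u>0$,

$$\sum_i\min\{1,ut_i\}\le\beta u^{1/b},\qquad \sum_i\min\{1,ut_i\}\le(1+u\lambda)\mathcal N(\lambda).\tag{2}$$

The first bound follows from the trace bound if $b=1$, and by comparison with an integral if $b>1$. The second holds term by term.

### 2.2 The Comparison Problem

A *batch* is a sample $x_1,\dots,x_m$ drawn i.i.d. from $\rho_X$. We observe only its kernel matrix $\mathbf K=(K(x_i,x_j))_{i,j\le m}$. This covers procedures that use batches of several sizes, all at most $m$, since they can be run on principal submatrices.

**Definition 1** *Fix $b\ge1$ and $\alpha>1$. For $0<\lambda\le1$ and $N\ge1$, let $B(m,\lambda,N)$ be the least positive number of independent kernel matrices of order $m$ from which some randomized test distinguishes*

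$$H_0:\ \mathcal N(\lambda)\le N\qquad\text{from}\qquad H_1:\ \mathcal N(\lambda)\ge\alpha N$$

*with error probability at most $1/3$, uniformly over $\mathcal P_b$. It is infinite if there is no such test.*

The quantities $d,a,L$ are always those of (1). Note that $d\ge1$, that $\lambda d^2\le d^{-b}$, and that $\phi$ is decreasing with $\phi(1)=1$. Under $H_0$,

$$\sum_i\min\Big\{1,\frac{t_i}{\lambda d^2}\Big\}\le\beta d.\tag{3}$$

This follows from the second bound in (2) if $d=N$, and from the first otherwise.

In Sections 3 and 4, $C$ denotes constants depending only on $b$ and $\alpha$, which may change from line to line.

## 3 Lower Bound on the Number of Batches

**Theorem 1** *There is a constant $C$ such that the following statements hold whenever $1\le N\le\lambda^{-1/b}/C$.*

*(1) For every $m\ge1$,*

$$B(m,\lambda,N)\ge\frac{e^{L/C}}{CN}.$$

*(2) If $m\le d/C$, then $B(m,\lambda,N)=\infty$.*

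*Both remain true if $\mathcal P_b$ is restricted to the kernel $K(x,x')=\mathbf 1_{x=x'}$ on finite sets.*

### 3.1 Proof

Eigenvalues have integer multiplicities, so we need quadratures with unit weights. We use a result of Kane [9, Proposition 20], in the form of [7, Proposition 2.1]. Combined with Bernstein's inequality $\int|p'|\le D\int|p|$, it gives the following statement.

**Lemma 2** *Let $W$ be continuous and $2\pi$-periodic, with $\min W>D/2$, and suppose that $\int_{-\pi}^{\pi}W$ is an integer $n$. Then there are $\vartheta_1,\dots,\vartheta_n$ such that $\int_{-\pi}^{\pi}pW=\sum_ip(\vartheta_i)$ for every trigonometric polynomial $p$ of degree at most $D$.*

The next lemma inserts small points into a multiset, one at a time, without changing its first $D$ power sums. Each insertion disturbs only $O(D)$ other points.

**Lemma 3** *Let $D,r_*\ge1$ be integers and let $0<\gamma\le1/128$. There are finite multisets $\mathcal U_0,\dots,\mathcal U_{r_*}$ in $[0,1]$ with the following properties.*

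*(1) For $1\le k\le D$, the sum $\sum_{u\in\mathcal U_r}u^k$ does not depend on $r$.*

*(2) $\mathcal U_r$ consists of $r$ copies of $\gamma/D^2$, at most $256\gamma r_*j^{-4}$ copies of a point $u_j\le j^2/D^2$ for each $1\le j\le2D$, and at most $10D$ further points.*

*(3) $\mathcal U_{r+1}$ is obtained from $\mathcal U_r$ by deleting at most $13D$ points and inserting at most $13D$ points.*

PROOF. Put $u_*=\gamma/D^2$, $\theta_j=j\pi/(2D)$ and $u_j=\sin^2(\theta_j/2)$. For $0\le j\le2D$ we have $j^2/(4D^2)\le u_j\le j^2/D^2$.

Let $l_0,\dots,l_{2D}$ be the Lagrange basis for these nodes. They are the Chebyshev extreme points of $[0,1]$, whose barycentric weights are $(-1)^j$, halved at the two ends. Since $u_*\le u_1/2$, we have $l_0(u_*)=\prod_{j\ge1}(1-u_*/u_j)\in(0,1)$, and

$$|l_j(u_*)|\le\frac{2u_*}{u_j-u_*}\,l_0(u_*)\le\frac{16\gamma}{j^2},\qquad j\ge1.$$

Define a polynomial $Q$ of degree $D-1$ by

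$$Q(\sin^2(\theta/2))=\Big(\frac{\sin(D\theta/2)}{D\sin(\theta/2)}\Big)^2.$$

Then $Q(0)=1$, $0\le Q\le1$ on $[0,1]$, and $Q(u_j)\le4/j^2$. Markov's inequality $|Q'|\le2D^2$ gives $Q(u_*)\ge1/2$.

Let $p$ be a polynomial of degree at most $D$ with $p(0)=0$. Interpolating $pQ$ yields

$$p(u_*)=\sum_{j=1}^{2D}\omega_jp(u_j),\qquad \omega_j=\frac{l_j(u_*)Q(u_j)}{Q(u_*)},\qquad|\omega_j|\le\frac{128\gamma}{j^4}\le1.$$

Set $M_j(r)=r_*|\omega_j|-r\omega_j$, which lies in $[0,256\gamma r_*j^{-4}]$. Then

$$r\,p(u_*)+\sum_{j=1}^{2D}M_j(r)p(u_j)\quad\text{does not depend on }r.\tag{4}$$

It remains to round the multiplicities. Fix $r$, let $\chi_j$ be the fractional part of $M_j(r)$, and choose $\chi_0\in[0,1)$ so that $\sum_{j=0}^{2D}\chi_j$ is an integer. Let $\mathcal F_n(\theta)=\sum_{|k|<n}(1-|k|/n)e^{ik\theta}\ge0$ be the Fejér kernel. The Fourier coefficients of $V=2\mathcal F_{2D}-\mathcal F_D$ equal one for $|k|\le D$. Define

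$$W(\theta)=\frac1{2\pi}\Big(8D+\sum_{j=0}^{2D}\chi_jV(\theta-\theta_j)\Big).$$

Since $\sum_{j=0}^{4D-1}\mathcal F_D(\theta-\theta_j)=4D$, we have $W\ge2D/\pi>D/2$. The integral of $W$ is an integer not exceeding $10D$. Lemma 2 gives at most $10D$ points $v_i=\sin^2(\vartheta_i/2)$ such that, for every $p$ as above,

$$\sum_ip(v_i)=\frac{4D}{\pi}\int_{-\pi}^{\pi}p(\sin^2(\theta/2))\,d\theta+\sum_{j=1}^{2D}\chi_jp(u_j).$$

Let $\mathcal U_r$ consist of these points, $r$ copies of $u_*$, and $\lfloor M_j(r)\rfloor$ copies of each $u_j$. Item 1 follows from (4), and Item 2 is immediate. Item 3 holds because each $\lfloor M_j(r)\rfloor$ changes by at most one when $r$ increases by one. ∎

The *profile* of a finite family of nonnegative integers is the multiset of its nonzero members. We now show that a background of equal Poisson means hides one step of the chain. The second moment computation is of a standard kind; see [8] for a general study of permutation mixtures.

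**Lemma 4** *Let $\xi_0>0$. Consider two lists of at most $13D$ numbers in $[0,\xi_0]$ with equal power sums of orders $1,\dots,D$. Append to both $n_0\ge169De^{14\xi_0}$ copies of $\xi_0$, and any common finite list of nonnegative numbers. For each resulting list, draw independent Poisson variables with these means. The two laws of the profile are at total variation distance at most $e^{-D/2}$.*

PROOF. Summable complex measures on the set of profiles form a commutative Banach algebra, with the $\ell^1$ norm and the convolution induced by union of multisets. For $\xi\in\mathbb C$, put

$$\pi_\xi=\sum_{j\ge0}e^{-\xi}\frac{\xi^j}{j!}[j],$$

where $[j]$ is the point mass at $\{j\}$ and $[0]$ is the unit. The law of the profile is the product of the $\pi_\xi$ over all the means. The arbitrary common list contributes a factor of norm one and can be ignored.

Call the two original lists $(\xi_i)$ and $(\xi_i')$, and consider the entire function

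$$G(\zeta)=\pi_{\xi_0}^{n_0}\Big(\prod_i\pi_{\zeta\xi_i}-\prod_i\pi_{\zeta\xi_i'}\Big).$$

Near zero, $\log\pi_\xi$ is a power series in $\xi$ without constant term. Equality of the power sums therefore makes $G$ vanish to order at least $D+1$ at zero.

Now let $|\zeta|=e$, and let $n\le13D$ be the length of the first list. Relative to the Poisson law of mean $\xi_0$, the complex Poisson measure of parameter $\zeta\xi_i$ has density $\psi_i(j)=e^{\xi_0-\zeta\xi_i}(\zeta\xi_i/\xi_0)^j$. It satisfies

$$\mathbb E\psi_i=1,\qquad \mathbb E|\psi_i|^2=e^{|\zeta\xi_i-\xi_0|^2/\xi_0}\le z:=e^{14\xi_0}.$$

Let $Y_1,\dots,Y_{n_0+n}$ be independent Poisson variables of mean $\xi_0$. Let $\psi$ be the average of $\prod_i\psi_i(Y_{\iota(i)})$ over all injections $\iota$ of $\{1,\dots,n\}$ into $\{1,\dots,n_0+n\}$. Then $\pi_{\xi_0}^{n_0}\prod_i\pi_{\zeta\xi_i}$ is the image, under the profile map, of the measure with density $\psi$. Its norm is thus at most $(\mathbb E|\psi|^2)^{1/2}$.

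If $X$ is the size of the intersection of the ranges of two independent uniform injections, then

$$\mathbb E|\psi|^2\le\mathbb Ez^X\le\sum_jz^j\,\mathbb E\binom Xj\le\sum_j\binom nj\Big(\frac{zn}{n_0}\Big)^j\le e^{zn^2/n_0}\le e^D.$$

The same bound holds for the second list, so $\|G(\zeta)\|\le2e^{D/2}$ on $|\zeta|=e$. The maximum principle applied to $G(\zeta)/\zeta^{D+1}$ gives $\|G(1)\|\le2e^{-D/2}$. Total variation distance is half this norm. ∎

PROOF. [Theorem 1] For the kernel $\mathbf 1_{x=x'}$, the eigenvalues of $T$ are the masses of the atoms of $\rho_X$. The kernel matrix records only the partition of $\{1,\dots,m\}$ induced by coincidences in the batch.

*The marginals.* Let $r_*=\lceil2\alpha N\rceil\le3\alpha N$ and $\gamma=2^{-12}/\alpha$. We shall choose integers $D\ge1$ and $n_0\ge0$ such that

$$10D+n_0+1\le d/4,\qquad \tau:=\lambda D^2/\gamma\le\lambda d^2.\tag{5}$$

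The marginal $\rho_r$ has a *light* atom of mass $\tau u$ for each $u\in\mathcal U_r$, a further $n_0$ light atoms of mass $\tau$, and one *heavy* atom carrying the remaining mass. By Lemma 3, the heavy mass does not depend on $r$.

We have $\tau^{1/b}\le1/d$ and $256\gamma r_*\le3N/16$. Hence

$$\sum_{\text{light masses }t}t^{1/b}\le\frac14+\lambda^{1/b}\Big(r_*+\frac{3N}{16}\sum_{j\ge1}j^{-4}(j^2/\gamma)^{1/b}\Big)\le\frac12,$$

provided the constant in the hypothesis on $N$ is large enough. So the light masses sum to at most $1/2$, and the $i$-th largest is at most $(2i)^{-b}\le(i+1)^{-b}$. Every $\rho_r$ is therefore a probability measure giving an element of $\mathcal P_b$.

The marginal $\rho_0$ has at most $N/4+d/4\le N$ atoms, so it satisfies $H_0$. The marginal $\rho_{r_*}$ has $r_*$ atoms of mass $\lambda$, so it satisfies $H_1$. If $\Delta$ is the total variation distance between the laws of their kernel matrices, a successful test needs at least $1/(3\Delta)$ batches.

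We now bound $\Delta$. Below, $\eta>0$ is a sufficiently small constant depending only on $\alpha$.

*The case $a\ge1$.* Put $A=\log(ea)$ and $D=\lfloor\eta L\rfloor$. If $D=0$, then $L$ is bounded and Item 1 is trivial. Otherwise set

$$\xi_0=10m\tau,\qquad n_0=\lceil169De^{14\xi_0}\rceil.$$

Since $m\tau\le\eta^2A/\gamma$, we have $14\xi_0\le A/4$ for small $\eta$. Then

$$10D+n_0+1\le181De^{A/4}\le181\,\eta d\sqrt{eA}\,e^{-A/4}\le181\sqrt2\,\eta d.$$

As $D\le\eta d$, both conditions in (5) hold for small $\eta$.

Draw a sample whose size is Poisson with mean $10m$. The counts of the atoms are independent Poisson variables. By Lemmas 3 and 4, their profiles under $\rho_r$ and $\rho_{r+1}$ are at distance at most $e^{-D/2}$.

If the sample has at least $m$ points, its profile lets us simulate a kernel matrix of order $m$: take a uniform partition with the given block sizes and restrict it to the first $m$ indices. The sample has fewer than $m$ points with probability at most $e^{m-10m(1-1/e)}\le e^{-5m}$. Also $m\ge1/(\lambda d^2)\ge d\ge D$. Therefore

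$$\Delta\le r_*e^{-D/2}+2e^{-5m}\le(r_*+2)e^{-\eta L/4}.$$

*The case $a<1$.* Put $D=\lfloor\eta d\rfloor$ and $n_0=0$. Suppose first that $D\ge1$, so that (5) holds for small $\eta$.

The atoms deleted in passing from $\rho_r$ to $\rho_{r+1}$ have the same total mass $\sigma\le13D\tau$ as those inserted. In each of the two marginals, multiply these masses by $\zeta\in\mathbb C$ and add $(1-\zeta)\sigma$ to the heavy atom. The resulting complex measure has norm at most $1+2|\zeta|\sigma$. Its $m$-fold product induces a measure on partitions of norm at most $e^{26D\tau m|\zeta|}$.

The weight of the samples that are constant on each block of a given partition is a product of power sums of the masses. By Möbius inversion, the weight of each partition is thus a polynomial in the power sums of orders $1,\dots,m$. For our two measures, the power sums of order $k$ agree if $k\le D$, and differ by a multiple of $\zeta^k$ otherwise. The difference between the two measures on partitions therefore vanishes to order at least $D+1$ at $\zeta=0$.

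Here $m\tau\le\eta^2a/\gamma$. We apply the maximum principle on the circle $|\zeta|=1/(26m\tau)>1$ and sum over $r$. For small $\eta$ this gives

$$\Delta\le r_*e^D(26m\tau)^{D+1}\le r_*(a/e)^D\le r_*e^{-\eta L/2}.$$

If $D=0$, then $d<1/\eta$. We compare instead a point mass with a marginal made of one heavy atom and $r_*$ atoms of mass $\lambda$. These belong to $\mathcal P_b$ and satisfy $H_0$ and $H_1$ respectively. Moreover

$$\Delta\le mr_*\lambda\le r_*a\le e\,r_*e^{-\eta L}.$$

This completes the proof of Item 1.

Finally, if $m\le\eta d$, then $a<1$ and $1\le m\le D$. All the relevant power sums agree, so $\Delta=0$, which proves Item 2. ∎

## 4 A Matching Upper Bound

The exponent in Theorem 1 has the right order, although the kernel used in its proof is the simplest possible one.

**Theorem 5** *There is a constant $C$ such that, for $0<\lambda\le1$, $N\ge1$ and $m\ge Cd$,*

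$$B(m,\lambda,N)\le C\Big(1+\frac{e^{CL}}N\Big).$$

### 4.1 Proof

We first work with batches whose size $n$ is Poisson with mean $\mu$. Let $\mathbf U$ be the strictly upper triangular part of the kernel matrix $\mathbf K$. Define

$$Z(w)=\det(I+\mathbf U+w\mathbf K)=\sum_jZ_jw^j,$$

with $Z=1$ if $n=0$. The corresponding population quantities are

$$g_i=1-e^{-\mu t_i},\qquad F(w)=\prod_i(1+wg_i)=\sum_jf_jw^j,\qquad\Psi(\mu)=\sum_ig_i=f_1.$$

**Lemma 6** *We have $\mathbb EZ_j=f_j$ for every $j$. Moreover $\operatorname{Var}Z_1\le2\Psi(\mu)$, and $\mathbb E|Z(w)|^2\le e^{4|w|\Psi(\mu)}$ for $|w|\le1$.*

PROOF. Let $A_i=K_{x_i}\otimes K_{x_i}$ and $\Pi=(I-A_1)\cdots(I-A_n)$, which is a contraction. Let $\Phi:\mathbb R^n\to\mathcal H$ have columns $K_{x_i}$. Expanding the product gives $I-\Pi=\Phi(I+\mathbf U)^{-1}\Phi^*$. Since $\det(I+\mathbf U)=1$,

$$Z(w)=\det\big(I+w(I-\Pi)\big).\tag{6}$$

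In particular $|Z(w)|\le(1+2|w|)^n$.

Suppose first that $\mathcal H$ is finite dimensional. For an operator $A$, let $A^{[j]}$ be the derivative at $s=0$ of the exterior power $\wedge^j(I+sA)$. It is linear in $A$. As $A_i$ has rank at most one, $\wedge^j(I-A_i)=I-A_i^{[j]}$. Independence now gives

$$\mathbb E\wedge^j\Pi=\mathbb E(I-T^{[j]})^n=e^{-\mu T^{[j]}}=\wedge^je^{-\mu T}.$$

The determinant (6) is a fixed linear combination of the traces of the $\wedge^j\Pi$, so $\mathbb EZ(w)=F(w)$. In infinite dimension, project the $K_{x_i}$ onto increasing finite parts of an eigenbasis of $T$ and use dominated convergence. Cauchy's formula then gives $\mathbb EZ_j=f_j$.

The nonzero eigenvalues $\sigma$ of $I-\Pi$ form a finite multiset invariant under conjugation. They satisfy $|1-\sigma|\le1$, that is, $|\sigma|^2\le2\operatorname{Re}\sigma$. Therefore

$$Z_1^2-2Z_2=\sum\sigma^2\le2Z_1.$$

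Taking expectations and using $2f_2\le f_1^2$ proves the variance bound.

For $|w|=r\le1$, the inequality between arithmetic and geometric means gives

$$|1+w\sigma||1+w\bar\sigma|\le1+2\operatorname{Re}w\operatorname{Re}\sigma+r^2|\sigma|^2\le1+4r\operatorname{Re}\sigma\le|1+4r\sigma|.$$

The real eigenvalues are nonnegative, so $Z(4r)>0$. Multiplying over $\sigma$ gives $|Z(w)|^2\le Z(4r)$, whose expectation is $F(4r)\le e^{4r\Psi(\mu)}$. ∎

Let $\hat F=\sum_j\hat f_jw^j$ be the average of $B$ independent copies of $Z$. Its logarithm estimates a quantity that would otherwise call for batches $k$ times larger.

**Lemma 7** *For each integer $k\ge1$ there is a function $\hat\Psi_k$ of $\hat F$ such that, for $0<\varepsilon\le1$,*

$$\mathrm P\big[|\hat\Psi_k-\Psi(k\mu)|>\varepsilon\big]\le\frac{e^{6k}(1+\Psi(\mu)/k)^k}{\varepsilon\sqrt B}.$$

PROOF. Write $[w^j]$ for the $j$-th Taylor coefficient at zero. Then

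$$\Psi(k\mu)=\sum_i\big(1-(1-g_i)^k\big)=\sum_{j=1}^kj\binom kj[w^j]\log F.$$

Define $\hat\Psi_k$ by replacing $F$ with $\hat F$, which is possible because $\hat F(0)=1$.

Let $r=\frac12(1+\Psi(\mu)/k)^{-1}$, so that $r\le1/2$ and $r\Psi(\mu)\le k/2$. On $|w|=2r$, Lemma 6 gives $\mathbb E|\hat F-F|\le e^{2k}/\sqrt B$. On $|w|\le r$, we have $|F|\ge\prod_i(1-rg_i)\ge e^{-k}$. By Cauchy's formula,

$$\Delta:=\sup_{|w|\le r}|\hat F/F-1|\qquad\text{satisfies}\qquad\mathbb E\Delta\le2e^{3k}/\sqrt B.$$

If $\Delta\le1/2$, then $|[w^j]\log(\hat F/F)|\le2\Delta r^{-j}$, and hence

$$|\hat\Psi_k-\Psi(k\mu)|\le k2^kr^{-k}\Delta\le8^k(1+\Psi(\mu)/k)^k\Delta.$$

Markov's inequality and $2(8e^3)^k\le e^{6k}$ finish the proof. ∎

We also need a standard Chebyshev approximation.

**Lemma 8** *Let $0<s\le\delta\le1$, and let $D$ be an integer with $sD^2\ge1/\delta$. There is a polynomial $P$ of degree at most $D$ such that $P(0)=0$, $|P(v)|\le24^D$ for complex $|v|\le2$, and*

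$$\Big|P(v)-\frac v{v+s}\Big|\le\delta\,\frac v{v+s},\qquad0\le v\le1.$$

PROOF. With $\mathrm{Ch}_D$ the Chebyshev polynomial of the first kind, take

$$P(v)=\frac v{v+s}\Big(1-\frac{\mathrm{Ch}_D(1-2v)}{\mathrm{Ch}_D(1+2s)}\Big).$$

The pole at $-s$ cancels. The approximation bound follows from $\mathrm{Ch}_D(1+2s)\ge1+2sD^2$. On $|v|=2$ we have $|\mathrm{Ch}_D(1-2v)|\le11^D$, so $|P(v)|\le2(1+11^D)\le24^D$. ∎

Finally, for $g=1-e^{-ht}$, the inequalities $ht/(1+ht)\le g\le ht$ give

$$\frac1{1+h\lambda}\cdot\frac t{t+\lambda}\le\frac g{g+h\lambda}\le\frac t{t+\lambda}.\tag{7}$$

PROOF. [Theorem 5] By (2), $H_1$ is empty if $N>\beta\lambda^{-1/b}$. We may therefore assume $N\le\beta\lambda^{-1/b}$, which implies $N\le\beta d^3$. Fix $\delta\in(0,1)$ with

$$1+3\delta<\alpha(1-\delta)^2.$$

Two preliminary steps are common to both regimes.

*Simulation.* To obtain a Poisson batch of mean $\mu\le m$, draw $n$ and keep the leading $n\times n$ block of an observed matrix. This fails only if $n>m$, which has probability at most $(e\mu/m)^m$. We analyze ideal Poisson batches and add these failure probabilities afterwards.

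*Screening.* Suppose that $H_0$ implies $\Psi(\mu)\le\Psi_0$, where $\Psi_0\ge1$. Reject $H_0$ at once if $\hat f_1>3\Psi_0/2$. By Lemma 6 and Chebyshev's inequality, this rejects a null instance with probability at most $8/B$. It passes an instance with $\Psi(\mu)>2\Psi_0$ with probability at most $16/B$. Taking $B\ge144$, it is enough to analyze the rest of the test under the assumption $\Psi(\mu)\le2\Psi_0$.

We allow error probability $1/9$ for each of simulation, screening and estimation.

*The case $a\ge1$.* Put

$$A=\log(ea),\quad k=\lceil L/A\rceil,\quad D=\lceil e^2(1+L)/\delta\rceil,\quad s=\frac1{\delta D^2},\quad h=\frac s\lambda,\quad\mu_j=\frac{jh}k.$$

Since $L^2/A=1/(m\lambda)$, we have

$$\mu_D=\frac1{\delta Dk\lambda}\le\min\{m/e^2,1/\lambda\}.$$

Take $P$ from Lemma 8 and let $S=\sum_iP(1-e^{-ht_i})$. By (7),

$$(1-\delta)^2\mathcal N(\lambda)\le S\le(1+\delta)\mathcal N(\lambda).\tag{8}$$

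Write $P(1-y)=\sum_{j=1}^D\nu_j(1-y^j)$. Cauchy's estimate gives $\sum_j|\nu_j|\le D24^D\le e^{4D}$, and

$$S=\sum_{j=1}^D\nu_j\Psi(k\mu_j).$$

It suffices to estimate every $\Psi(k\mu_j)$ within $\delta Ne^{-4D}$, and to accept $H_0$ when the resulting estimate of $S$ is at most $(1+2\delta)N$. We use the same $B$ matrices for all $j$ and take a union bound. By (2) and (3), we may screen at $\mu_D$ with $\Psi_0=\min\{2N,\beta ad\}$. This controls every $\Psi(\mu_j)$, because $\Psi$ is increasing.

If $k=1$, we estimate by $\hat f_1$. The total failure probability is at most $8De^{8D}/(\delta^2NB)$, so some $B\le C(1+e^{CL}/N)$ suffices.

If $k\ge2$, then $L>A\ge1$ and $L/A\le k\le2L/A$. Also $d/k\le\sqrt{aA}\le a$, whence

$$(1+2\Psi_0/k)^k\le(1+2\beta a^2)^k\le e^{CL}.$$

Lemma 7 with $\varepsilon=\delta e^{-4D}$ shows that some $B\le e^{CL}$ suffices. Moreover $d=L\sqrt{a/A}\le e^{2L}$, so $N\le\beta e^{6L}$. The factor $1/N$ can thus be inserted by increasing $C$.

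In either case $DB\le e^{Cd}$, because $L\le d$. Simulation fails with probability at most $DBe^{-m}$, which is below $1/9$ once $m/d$ exceeds a constant.

*The case $a<1$.* Put

$$y=e/a,\qquad R=y^2,\qquad\mu=\frac\delta{R\lambda d^2},\qquad D=\lceil2d/\delta\rceil,\qquad J=\lceil C_1d\rceil,\qquad\varepsilon=\tfrac12(4R)^{-J},$$

where $C_1$ is a sufficiently large constant. Note that $L=d\log y\ge d$ and $e\mu/m\le1/y$.

A tilde will mark quantities belonging to an element of $\mathcal P_b$ that satisfies $H_0$. By (3),

$$\sum_i\min\{1,R\tilde g_i\}\le\beta d.\tag{9}$$

In particular we may screen with $\Psi_0=\beta d$. After screening, we accept if some null instance satisfies $|\hat f_j-\tilde f_j|<\varepsilon$ for all $j\le J$. This is an open condition on $\hat f_0,\dots,\hat f_J$.

By Parseval's identity and Lemma 6, $\sum_j\operatorname{Var}Z_j\le e^{8\beta d}$. Thus some $B\le y^{Cd}=e^{CL}$ ensures $\max_j|\hat f_j-f_j|<\varepsilon$ with probability at least $8/9$. Simulation fails with probability at most $By^{-m}$, which is below $1/9$ once $m/d$ exceeds a constant. As $N\le\beta d^3\le e^{CL}$, the factor $1/N$ can again be inserted.

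On the event that the coefficients are this accurate, a null instance that passes screening is accepted. It remains to prove the deterministic implication

$$\max_{j\le J}|f_j-\tilde f_j|\le(4R)^{-J}\quad\Longrightarrow\quad\mathcal N(\lambda)<\alpha N.\tag{10}$$

We first show that $F$ and $\tilde F$ are close on $|w|\le R$. Define

$$\Gamma=\prod_i\max\{1,R\tilde g_i\}\ge1,\qquad c_j=f_jR^j/\Gamma,\qquad\tilde c_j=\tilde f_jR^j/\Gamma.$$

Then $|c_j-\tilde c_j|\le4^{-J}$ for $j\le J$. By (9), $\tilde F(4R)\le\Gamma e^{4\beta d}$. Hence $\tilde c_j\le4^{-j}e^{4\beta d}\le3^{-j}$ for $j\ge J$.

Let $n_1\le\beta d<J$ be the number of indices with $R\tilde g_i>1$. Then $\tilde c_{n_1}\ge1$, so $c_{n_1}\ge1/2$ and

$$c_J\le2\cdot3^{-J}\le2^{-J}c_{n_1}.$$

By Newton's inequalities, $(c_j)$ is log-concave without internal zeros. One of its successive ratios before index $J$ is at most $1/2$, so $c_{j+1}\le c_j/2$ for all $j\ge J$. Consequently

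$$|F(w)-\tilde F(w)|\le\Gamma\big((J+1)4^{-J}+3\cdot3^{-J}\big)\le2^{-J}\Gamma,\qquad|w|\le R.\tag{11}$$

Next we find a circle on which $\tilde F$ is not small. For every $u\ge0$,

$$2\int_{1/2}^1\log\frac{|1-xu|}{\max\{1,u\}}\,dx\ge-8\min\{1,u\}.$$

Indeed, for $u\le1/2$ the integrand is at least $-2u$. For $u>1/2$ it is at least $\log(|x-1/u|/2)$, whose mean is at least $-1-\log8>-4$.

Summing with $u=R\tilde g_i$ and using (9), we find $R'\in[R/2,R]$ with $\prod_i|1-R'\tilde g_i|\ge\Gamma e^{-8\beta d}$. Together with (11), this gives

$$|F/\tilde F-1|\le\Delta:=2^{-J}e^{8\beta d}\le\tfrac12\qquad\text{on }|w|=R'.$$

Put $v_i=R'g_i$ and $\tilde v_i=R'\tilde g_i$. None of these numbers equals one. By Rouché's theorem, the two sequences have the same number $n_2$ of terms greater than one.

Consider the Fourier series of $\log(F/\tilde F)(R'z)$ on $|z|=1$. For a term greater than one, write $1+v_iz=v_iz(1+1/(v_iz))$. The powers of $z$ cancel between numerator and denominator, so these terms contribute no positive frequencies. The coefficient of $z^j$ therefore gives

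$$\Big|\sum_{v_i<1}v_i^j-\sum_{\tilde v_i<1}\tilde v_i^j\Big|\le2j\Delta,\qquad j\ge1.$$

Apply Lemma 8 with $s=R'\mu\lambda\in[\delta/(2d^2),\delta/d^2]$. Let $S=n_2+\sum_{v_i<1}P(v_i)$, and define $\tilde S$ likewise. The coefficients of $P$ are bounded by $24^D$, so for $C_1$ large enough

$$|S-\tilde S|\le2D^224^D\Delta\le\delta.$$

We have $v_i/(v_i+s)=g_i/(g_i+\mu\lambda)$ and $\mu\lambda\le\delta$. For $v>1$ we also have $1\le(1+\delta)v/(v+s)$. By (7), both instances thus satisfy (8). It follows that

$$(1-\delta)^2\mathcal N(\lambda)\le S\le\tilde S+\delta\le(1+2\delta)N.$$

By the choice of $\delta$, this proves (10) and the theorem. ∎

## 5 Parameter Choice from Small Batches

We return to the rule of [4]. In this section kernels are *normalized*, meaning that $K(x,x)=1$ for all $x$. Fix $c\in(1,2]$, and let $\lambda_0$ be the unique solution of $\mathcal N(\lambda_0)=\ell\lambda_0^c$. Since $1/2\le\mathcal N(1)\le1$, we have

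$$\tfrac12\ell^{-1/c}\le\lambda_0\le1.\tag{12}$$

### 5.1 Main Result

**Definition 2** *Fix $q\ge2$. Let $B_{\rm sel}(m,\ell)$ be the least positive number of independent kernel matrices of order $m$ from which some procedure returns $\hat\lambda\in[\lambda_0/q,q\lambda_0]$ with probability at least $2/3$, for every normalized element of $\mathcal P_b$.*

Set $d_\ell=\ell^{1/(bc+2c+1)}$ and

$$\Lambda=\begin{cases}(\ell/m^c)^{1/(2c+1)},&m\ge d_\ell^{\,b},\\ d_\ell\log(e\,d_\ell^{\,b}/m),&m<d_\ell^{\,b}.\end{cases}$$

**Theorem 9** *There is a constant $C$, depending only on $b,c,q$, such that the following statements hold for $\ell\ge C$ and $1\le m\le\ell^{1/c}$.*

*(1) $B_{\rm sel}(m,\ell)\ge e^{\Lambda/C}/C$. If $m\le d_\ell/C$, then $B_{\rm sel}(m,\ell)=\infty$.*

*(2) If $m\ge Cd_\ell$, then $B_{\rm sel}(m,\ell)\le Ce^{C\Lambda}\log\log\ell$.*

**Remark 1** *Allow $\ell^k$ batches, for a fixed $k>0$. The threshold is then $\Lambda\asymp\log\ell$, so the smallest feasible batch size has order*

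$$\frac{\ell^{1/c}}{(\log\ell)^{2+1/c}}.$$

*Only the implied constants depend on $b$, $k$ and $q$.*

**Remark 2** *Theorem 9 concerns the marginal-dependent parameter $\lambda_0$. It is not a lower bound on the excess risk. When $b>1$ and $c$ are known, the worst-case rate $\ell^{-bc/(bc+1)}$ is already attained by a deterministic parameter [3].*

### 5.2 Proof

PROOF. Put $n_*=(\ell/m^c)^{1/(2c+1)}\ge1$ and $p=2+1/c$. Direct calculation gives

$$n_*^p=\ell^{1/c}/m,\qquad(n_*/d_\ell)^p=d_\ell^{\,b}/m.\tag{13}$$

For Item 1, take $\alpha=q^7$, $N=\min\{n_*,d_\ell\}$ and $\lambda=(N/\ell)^{1/c}$. Then $\lambda\le d_\ell^{-(b+2)}$, so $d=N$. Also $N\lambda^{1/b}\le d_\ell^{-2/b}$, so Theorem 1 applies when $\ell$ is large. By (13), $a=(N/n_*)^p\le1$ and $L=\Lambda\ge N$.

Under $H_0$ we have $\lambda_0\le\lambda$. Under $H_1$,

$$\mathcal N(q^2\lambda)\ge q^{-2}\mathcal N(\lambda)\ge q^5N>\ell(q^2\lambda)^c,$$

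so $\lambda_0>q^2\lambda$. Comparing $\hat\lambda$ with $q\lambda$ therefore distinguishes the two hypotheses. The examples of Theorem 1 are normalized, whence $B_{\rm sel}\ge e^{\Lambda/C}/(C\Lambda)$. The factor $\Lambda$ is absorbed by increasing $C$. If $m\le d_\ell/C$, then $d=N=d_\ell$, and Item 2 of Theorem 1 applies.

For Item 2, consider any $\lambda\in[\ell^{-1/c},1]$ with level $N=\ell\lambda^c$. Multiplying $d\le\ell\lambda^c$ by $d^{c(b+2)}\le\lambda^{-c}$ gives $d\le d_\ell$. Moreover $\lambda\ge(d/\ell)^{1/c}$, so $a\ge(d/n_*)^p$ and

$$L\le d\,\phi\big((d/n_*)^p\big).$$

Since $p>2$, the function $x\phi(x^p)$ is bounded on $(0,\infty)$. Hence $L\le Cn_*$, which equals $C\Lambda$ if $m\ge d_\ell^{\,b}$. If $m<d_\ell^{\,b}$, then $d\le d_\ell<n_*$, and (13) gives

$$L\le3d\log(en_*/d)\le3d_\ell\log(en_*/d_\ell)\le3\Lambda.$$

By Theorem 5 with $\alpha=2$, each of these comparisons can be made from $Ce^{C\Lambda}$ matrices with error probability at most $1/3$. A majority vote over $C\log\log\ell$ independent repetitions reduces this probability to $1/(3(1+\log_2\ell))$. Call the resulting test `compare`$(\lambda)$. The procedure below combines these tests and completes the proof.

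### 5.3 The Selection Procedure

`batch_sel`$(\ell,m)$

- request $\lceil Ce^{C\Lambda}\log\log\ell\rceil$ kernel matrices of order $m$
- for $j=0,1,\dots$, while $\lambda=2^j\ell^{-1/c}\le1$, run `compare`$(\lambda)$ on these matrices
- return the first $\lambda$ at which $H_0$ is accepted, or $1$ if there is none

There are at most $1+\log_2\ell$ grid points. With probability at least $2/3$, the test is therefore correct at every grid point where one of the two hypotheses holds. If $\lambda\ge\lambda_0$, then $H_0$ holds. If $\lambda\le\lambda_0/2$, then $\mathcal N(\lambda)\ge\ell\lambda_0^c\ge2\ell\lambda^c$, so $H_1$ holds. By (12), the returned value lies in $[\lambda_0/2,2\lambda_0]$. ∎
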